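\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\ML}{\mathrm{ML}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\dM}{\mathrm{DMor}}
\newcommand{\extdM}{\mathrm{DMor}_{\leftrightarrow}}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\nxt}{\lozenge}
\newcommand{\all}{\Box^{+}}
\newcommand{\cS}{\mathcal S}
\newcommand{\SK}[1]{\cS^{\mathrm{K4}}_{#1}}
\newcommand{\SR}[1]{\cS^{\mathrm{S4}}_{#1}}
\newcommand{\Bool}{\mathbb B}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\wit}{\mathrm{wit}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

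\title{Boolean basis, depth, and width:\\
a succinctness trichotomy for transitive Kripke structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much larger does a modal formula become when bi-implication is
eliminated? Berkholz, Kuske, and Schwarz showed that the increase is
exponential in $\mathrm K$ and $\mathrm T$ and polynomial in $\mathrm{S5}$.
Pfau extended the exponential lower bound to $\mathrm{S4}$ and
$\mathrm{KTB}$.

We show that there is a third possibility. In the logics $\mathrm{S4.3}$ and
$\mathrm{K4.3}$ of linear structures, the worst-case size of a De~Morgan
equivalent of a formula of size $n$ (in arbitrarily many variables) is
$n^{\Theta(\log n/\log\log n)}$. The lower bound needs no
complexity-theoretic assumption and holds for the number of modal operators.
More generally, we classify all classes of transitive, or of reflexive and
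transitive, structures that are defined by bounds on depth and width. The
increase is polynomial if the depth is bounded. For unbounded depth, it is
$n^{\Theta(\log n/\log\log n)}$ at width one and $2^{\Theta(n)}$ from width
two on. The same bounds hold for translations from any finite complete basis
with a non-locally monotone operator to any finite complete basis without
one.
\end{abstract}

\section{Introduction}

In propositional logic, any two finite complete sets of Boolean operators
lead to the same formula size up to a polynomial \cite{Spi71,Pra75}.
Berkholz, Kuske, and Schwarz \cite{BKS25} found that this fails in modal
logic. Over every class of Kripke structures, the finite complete bases fall
into at most two \emph{succinctness classes}. A basis of locally monotone
operators is as succinct as the De~Morgan basis, and every other basis is as
succinct as the De~Morgan basis with bi-implication. They proved that the two
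classes are exponentially far apart over reflexive structures and that they
coincide over equivalence relations, and they asked where the change occurs.

Pfau \cite{Pfa26} settled the two cases that they singled out. The gap is
exponential over reflexive and transitive structures ($\mathrm{S4}$) and over
reflexive and symmetric structures ($\mathrm{KTB}$). He also showed that it
vanishes over transitive and symmetric structures. In each of these results,
either there are polynomial translations or the naive exponential translation
is essentially optimal.

This paper looks at the range between $\mathrm{S4}$ and $\mathrm{S5}$, and at
its counterpart without reflexivity. The two standard parameters of a
transitive structure are its depth and its width. We determine the cost of
eliminating bi-implication from a formula of size $n$ for all bounds on these
parameters (Theorem~\ref{T:main}):
\[
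\renewcommand{\arraystretch}{1.35}
\begin{array}{l|cc}
 & \text{width }1 & \text{width at most }w,\ 2\le w\le\infty\\ \hline
\text{depth at most }d<\infty & n^{O(d)} & n^{O(d)}\\
\text{unbounded depth} & n^{\Theta(\log n/\log\log n)} & 2^{\Theta(n)}
\end{array}
\]

The main contribution is the lower left entry, which concerns the logics
$\mathrm{S4.3}$ and $\mathrm{K4.3}$. These logics have two succinctness
classes, but the gap between them is only quasi-polynomial. For the upper
bound, we show that a chain of nested modal operators can be evaluated by a
visibly pushdown automaton. For the lower bound, we build a formula
recursively. Each level of the recursion uses polylogarithmically many copies
of the previous level if bi-implication is available, but multiplies our
lower bound for De~Morgan formulae by $n^{\Omega(1)}$.

The first row extends the polynomial translations for equivalence relations
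and for transitive and symmetric relations, which have depth one. The lower
right entry shows that Pfau's exponential gap for $\mathrm{S4}$ is present
already over finite partial orders of width two.

\paragraph{Related work}
The closest papers are \cite{BKS25} and \cite{Pfa26}. We use the reduction to
two bases and the translation for $\mathrm{S5}$ from \cite{BKS25}. Our
formulae for width two follow their pattern of alternating $\nxt$ and
$\liff$. Pfau obtains his lower bounds from a variant of the formula size
games of Adler and Immerman \cite{AI03} and of Hella and Vilander
\cite{HV19}, and he also treats computation tree logic. Exponential lower
bounds for other modal abbreviations are due to van Ditmarsch et al.\
\cite{DFHI14} and, in a transitive setting, to Fern\'andez-Duque and Iliev
\cite{FI17}. Our lower bounds use no games. Given a small formula, we
construct two structures that it fails to distinguish.

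Several older ideas enter the proofs. Induction on the depth of a transitive
structure goes back to Segerberg \cite{Seg71}. Keeping one witness for each
modal sub-formula is the standard way to obtain small linear models, see Ono
and Nakamura \cite{ON80}. Bundala and Ouaknine \cite{BO14} use, for parallel
path checking, that a formula ``eventually $\varphi$'' defines an initial
segment of a word; our upper bound for width one starts from the same
observation. It then applies Dymond's theorem on input-driven languages
\cite{Dym88}, which builds on Buss's algorithm for formula evaluation
\cite{Bus87}.

\section{Definitions}

We write $[n]=\{1,\dots,n\}$ and $\Bool=\{0,1\}$. Logarithms are to base two.

\paragraph{Formulae}
For a set $F$ of Boolean functions, the formulae of $\ML[F]$ are built from
an infinite supply of variables using the functions in $F$ and the operator
$\nxt$. Those without $\nxt$ form $\PL[F]$. The \emph{size} $|\varphi|$
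counts the vertices of the syntax tree, and $|\varphi|_\nxt$ counts the
occurrences of $\nxt$. Let $\dM=\{\lnot,\land,\lor,\top,\bot\}$ and
$\extdM=\dM\cup\{\liff\}$. We write $\all\varphi$ for
$\varphi\land\lnot\nxt\lnot\varphi$.

The set $F$ is \emph{complete} if it is functionally complete. A Boolean
function is \emph{locally monotone} if, for each of its arguments, it is
non-decreasing in that argument or non-increasing in that argument.

\paragraph{The modal forest}
The \emph{nodes} of a formula are the occurrences of sub-formulae of the form
$\nxt\alpha$. The \emph{children} of a node $\nxt\alpha$ are the outermost
nodes of $\alpha$. This defines the \emph{modal forest} of the formula. We
call $\alpha$ the \emph{body} of the node and view it as a propositional
formula in the variables and the children. Since nodes are occurrences, each
child appears exactly once in the body. Over $\dM$, the body is therefore
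monotone or antitone in any given child, according to the number of negations
above that child. Our lower bounds use no other property of the De~Morgan
basis.

\paragraph{Structures}
Formulae are interpreted as usual in pointed Kripke structures
$(W,R,V,\iota)$. A world $x$ \emph{sees} $y$ if $(x,y)\in R$, and
$\nxt\varphi$ holds at $x$ if $x$ sees a world where $\varphi$ holds. We
write $\sem\varphi$ for the set of worlds satisfying $\varphi$, and $\nxt X$
for the set of worlds that see a member of $X$. Two formulae are
\emph{equivalent over} a class $\cS$ if they agree at the initial world of
every structure in $\cS$.

From now on, $R$ is transitive. The substructure \emph{generated} by $x$
consists of $x$ and the worlds it sees. The \emph{depth} of $x$ is the
supremum of all $d$ such that this substructure contains worlds
$x_1,\dots,x_d$ where each $x_i$ sees $x_{i+1}$ but not conversely. The
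\emph{width} of $x$ is the supremum of all $w$ such that it contains $w$
distinct worlds none of which sees another one. The depth and width of a
pointed structure are those of its initial world. A \emph{cluster} is a
maximal non-empty set of worlds that all see each other.

For $d,w\in\{1,2,\dots,\infty\}$, let $\SK{d,w}$ be the class of transitive
pointed structures of depth at most $d$ and width at most $w$, and let
$\SR{d,w}$ consist of its reflexive members. The logics of
$\SK{\infty,\infty}$, $\SR{\infty,\infty}$, $\SK{\infty,1}$,
$\SR{\infty,1}$, and $\SR{1,1}$ are $\mathrm{K4}$, $\mathrm{S4}$,
$\mathrm{K4.3}$, $\mathrm{S4.3}$, and $\mathrm{S5}$, respectively. All these
classes are closed under changing the valuation and under moving the initial
world to a successor. Hence equivalence over them is preserved by
substitution and by replacement of equivalent sub-formulae.

\begin{defi}[Gap]
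Let $F$ and $G$ be finite and complete. Then $\gap^{F,G}_\cS(n)$ is the least
$s\ge1$ such that every $\ML[F]$-formula of size at most $n$ is equivalent
over $\cS$ to an $\ML[G]$-formula of size at most $s$. We omit the
superscript if $F=\extdM$ and $G=\dM$. Two bases are in the same
\emph{succinctness class} over $\cS$ if the gap is polynomially bounded in
both directions.
\end{defi}

\paragraph{Known results}
We use the following facts.

\begin{fact}[Pratt \cite{Pra75}]\label{F:pratt}
Every $\PL[\extdM]$-formula has an equivalent $\PL[\dM]$-formula of
polynomial size.
\end{fact}

\begin{fact}[{\cite[Theorems 3.2, 3.12, and 4.4]{BKS25}}]\label{F:bks}
Let $F$ and $G$ be finite and complete.
\begin{enumerate}
\item[(a)] If all functions in $F$ are locally monotone, or some function in
$G$ is not, then $\gap^{F,G}_\cS$ is polynomially bounded for the class $\cS$
of all pointed structures.
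\item[(b)] If some function in $F$ is not locally monotone, then $p\land q$
and $p\liff q$ have equivalents in $\PL[F\cup\{\top,\bot\}]$ that contain $q$
only once.
\item[(c)] For the class $\cS$ of structures with an equivalence relation,
$\gap_\cS$ is polynomially bounded.
\end{enumerate}
\end{fact}

A pushdown automaton without $\varepsilon$-moves is \emph{input-driven}, or
\emph{visibly pushdown}, if the input letter alone determines whether it
pushes one symbol, pops one symbol, or leaves the stack alone.

\begin{fact}[Dymond \cite{Dym88}]\label{F:dymond}
The language of a deterministic input-driven automaton belongs to
$\mathrm{NC}^1$. In particular, acceptance of words of length $N$ is
expressed by a $\PL[\dM]$-formula of size polynomial in $N$ in the variables
``position $i$ carries the letter $a$''.
\end{fact}

\section{Depth and width determine the gap}

By Fact~\ref{F:bks}(a), the gap from $F$ to $G$ is polynomial unless $F$
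contains a function that is not locally monotone and $G$ does not. The main
theorem deals with this remaining case.

\begin{thm}\label{T:main}
Let $F$ and $G$ be finite and complete sets of Boolean functions such that
all functions in $G$ are locally monotone and some function in $F$ is not.
Let $d,w\in\{1,2,\dots,\infty\}$ and $\cS\in\{\SK{d,w},\SR{d,w}\}$. Then
\[
\gap^{F,G}_\cS(n)=
\begin{cases}
n^{O(d)} & \text{if } d<\infty,\\
n^{\Theta(\log n/\log\log n)} & \text{if } d=\infty\text{ and }w=1,\\
2^{\Theta(n)} & \text{if } d=\infty\text{ and }w\ge2.
\end{cases}
\]
\end{thm}

The proof also gives the number of succinctness classes under any restriction
to a class of finite orders of clusters, provided the clusters themselves are
unrestricted.

\begin{cor}\label{C:skeleton}
Let $\mathcal P$ be any class of finite partial orders, and let $\cS$ consist
of all reflexive and transitive pointed structures whose partial order of
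clusters is isomorphic to a member of $\mathcal P$. Then there is one
succinctness class over $\cS$ if the lengths of chains in $\mathcal P$ are
bounded, and there are two otherwise.
\end{cor}

Both results are proved in Section~\ref{S:proof}. Until then we consider only
$\extdM$ and $\dM$, and we proceed in four steps.

\paragraph{Step 1 (cf.\ Section~\ref{S:depth})}
We extend a translation from depth $d$ to depth $d+1$ at the cost of a
polynomial factor.

\paragraph{Step 2 (cf.\ Section~\ref{SS:upper})}
For width one, we find polynomial translations of formulae whose modal forest
has $O(\log n)$ leaves. An arbitrary formula is then translated in
$O(\log n/\log\log n)$ rounds.

\paragraph{Step 3 (cf.\ Section~\ref{SS:lower})}
We prove the matching lower bound over finite reflexive structures of width
one.

\paragraph{Step 4 (cf.\ Section~\ref{S:two})}
We prove an exponential lower bound over finite partial orders of width two.

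\section{Bounded depth leaves one succinctness class}\label{S:depth}

A formula of moderate size can test whether a proposed translation is
correct. We use this test to isolate the one cluster in which the translation
may still be wrong, and we treat that cluster as an $\mathrm{S5}$-structure.

\begin{prop}\label{P:depth}
There is a constant $c$ such that $\gap_{\SK{d,\infty}}(n)\le n^{cd}$ for all
finite $d\ge1$ and all $n\ge2$.
\end{prop}

\begin{proof}
Let $\varphi\in\ML[\extdM]$ have size at most $n$. By induction on $d\ge0$,
we construct for every sub-formula $\psi$ of $\varphi$ a formula
$\psi_d\in\ML[\dM]$ of size at most $n^{cd}$ that agrees with $\psi$ at all
worlds of depth at most $d$. No world has depth $0$, so we can take
$\psi_0=\bot$.

For the induction step, obtain $\psi^\circ$ from $\psi$ by replacing each
immediate sub-formula $\chi$ with $\chi_d$. Set
\[
U=\all\bigwedge_\psi(\psi_d\liff\psi^\circ),
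\]
where the at most two bi-implications in each conjunct are written out over
$\dM$. By induction on sub-formulae, $U$ holds at a world if, and only if,
every $\psi_d$ agrees with $\psi$ throughout the substructure generated by
that world. Hence $U$ is inherited by successors and holds at all worlds of
depth at most $d$. Let $x$ have depth at most $d+1$.

Suppose first that $x$ satisfies $\lnot\nxt\lnot U$. Regard $\psi$ as a
propositional combination of variables and outermost nodes $\nxt\chi$.
Translate this combination by Fact~\ref{F:pratt} and replace each of these
nodes with $\nxt\chi_d$. The resulting formula $\psi'\in\ML[\dM]$ agrees with
$\psi$ at $x$.

Now suppose that $x$ sees a world $y$ violating $U$. A successor of $x$ that
does not see $x$ has depth at most $d$ and so satisfies $U$. Hence $x$ and
$y$ lie in a common cluster $C$. All worlds of $C$ see $y$ and therefore
violate $U$. So for every world in $C$, the successors violating $U$ are
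exactly the members of $C$.

Take a fresh variable $z_\chi$ for each sub-formula $\nxt\chi$. Define
$\psi^\sharp$ by $(\nxt\chi)^\sharp=z_\chi\lor\nxt\chi^\sharp$, leaving
variables and Boolean operators unchanged. Consider the structure on $C$ with
the universal relation, in which $z_\chi$ has the value that
$\nxt(U\land\chi_d)$ has in the original structure. There, $\psi^\sharp$
takes the original values of $\psi$. Translate $\psi^\sharp$ to $\ML[\dM]$ by
Fact~\ref{F:bks}(c). In the result, replace every $\nxt\eta$ with
$\nxt(\lnot U\land\eta)$, and then every $z_\chi$ with $\nxt(U\land\chi_d)$.
This gives a formula $\psi''\in\ML[\dM]$ that agrees with $\psi$ at $x$.

Neither $\psi'$ nor $\psi''$ depends on the structure, so we can set
\[
\psi_{d+1}=(\lnot\nxt\lnot U\land\psi')\lor(\nxt\lnot U\land\psi'').
\]
Its size is at most $n^c\cdot\max_\chi|\chi_d|$ for an absolute constant $c$.
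\end{proof}

\section{Width one gives a quasi-polynomial gap}

\subsection{The upper bound}\label{SS:upper}

In this subsection, ``equivalent'' refers to $\SK{\infty,1}$. It suffices to
consider structures generated by their initial world. In such a structure, of
any two distinct worlds one sees the other, and the inclusion
$\sem\alpha\subseteq\sem\beta$ is expressed at the initial world by
$\all(\lnot\alpha\lor\beta)$.

A set $X$ of worlds is a \emph{lower set} if $\nxt X\subseteq X$. By
transitivity, all sets of the form $\nxt Y$ or $Y\cup\nxt Y$ are lower sets.
Width one implies the following.
\begin{equation}\label{E:lower}
\text{If $X$ is a lower set, $y\in X$, and $x\notin X$, then $y$ sees $x$.}
\end{equation}
In particular, the lower sets are linearly ordered by inclusion.

We begin with a single chain of modal operators.

\begin{lem}\label{L:path}
Let $\alpha_1,\dots,\alpha_m,\beta_0,\dots,\beta_m\in\ML[\dM]$ have size at
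most $s$, and set
\[
\theta_0=\nxt\beta_0,\qquad
\theta_j=\nxt\bigl((\alpha_j\land\theta_{j-1})\lor
(\beta_j\land\lnot\theta_{j-1})\bigr)\quad(j\in[m]).
\]
Then $\theta_m$ has an equivalent $\ML[\dM]$-formula of size
$(m+2)^{O(1)}\cdot s$.
\end{lem}

\begin{proof}
Let $\rho_{j,1}=\nxt\beta_j$ for $j\ge0$, let $\rho_{0,0}=\bot$, and let
$\rho_{j,0}=\nxt(\alpha_j\land(\beta_j\lor\nxt\beta_j))$ for $j\ge1$. Then
$\sem{\rho_{j,0}}\subseteq\sem{\rho_{j,1}}$.

Fix a structure and $j\in[m]$, and write $A=\sem{\alpha_j}$ and
$B=\sem{\beta_j}$. \emph{Step $j$} maps a lower set $X$ to
$X'=\nxt((A\cap X)\cup(B\setminus X))$. There are three cases.
\begin{itemize}
\item $X$ \emph{survives} if $A\cap X\not\subseteq B\cup\nxt B$. By
\eqref{E:lower}, all worlds of $B$ then see a member of $A\cap X$. Hence
$B\subseteq X$ and $X'=\nxt(A\cap X)\supseteq\sem{\rho_{j,1}}$.
\item $X$ has \emph{label $0$} if it does not survive and $B\subseteq X$.
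Then $A\cap X=A\cap(B\cup\nxt B)$, so $X'=\sem{\rho_{j,0}}$.
\item $X$ has \emph{label $1$} if $B\not\subseteq X$. By \eqref{E:lower}, all
worlds of $X$ see a member of $B\setminus X$. Hence
$X'=\nxt(B\setminus X)=\sem{\rho_{j,1}}$.
\end{itemize}
If $X$ survives, then so does every larger lower set.

For $0\le i\le m$, step $i$ creates two \emph{threads}, first $(i,1)$ and
then $(i,0)$. The \emph{value} of the thread $(i,e)$ after step $j\ge i$ is
the lower set $\sem{\gamma_{i,e,j}}$, where
\[
\gamma_{i,e,i}=\rho_{i,e}\quad\text{and}\quad
\gamma_{i,e,j}=\nxt(\alpha_j\land\gamma_{i,e,j-1}).
\]
These formulae have size $O((m+1)s)$. The thread \emph{ends} at the first
step $j>i$ that its value after step $j-1$ does not survive, and it receives
the label of that value. All remaining threads end at an additional step
$m+1$, where the label of $(i,e)$ is the truth value of $\gamma_{i,e,m}$ at
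the initial world. The statement ``$(i,e)$ ends at step $j$ with label $e'$''
is expressed at the initial world by an $\ML[\dM]$-formula of size
$O((m+1)^2s)$.

After each step $j\le m$, list the threads that have been created and have
not ended, in the order of their creation. We claim that their values
decrease weakly along this list. If this holds before a step, then the
survivors form an initial part of the list. Their new values still decrease,
and they all contain $\sem{\rho_{j,1}}\supseteq\sem{\rho_{j,0}}$. This proves
the claim, and it shows that the list behaves as a stack.

Call $(0,1)$ \emph{active}. Whenever the active thread ends at a step
$j\le m$ with label $e$, the thread $(j,e)$ becomes active. By the three
cases above, the value of the active thread after step $j$ is
$\sem{\theta_j}$. So $\theta_m$ holds at the initial world if, and only if,
the last active thread ends at step $m+1$ with label $1$.

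We record all this in the word
\[
\mathtt c_1\mathtt c_0\,E_1\ \mathtt c_1\mathtt c_0\,E_2\ \cdots\
\mathtt c_1\mathtt c_0\,E_{m+1}.
\]
The block $E_j$ has one position for each thread $(i,e)$ with $i<j$, in
reverse order of creation. This position carries $\mathtt r_{e'}$ if the
thread ends at step $j$ with label $e'$, and it carries $\#$ otherwise. The
length of the word is $O((m+1)^2)$ and does not depend on the structure.

Consider the following input-driven automaton with states $0$, $1$, and $*$,
where $1$ is the initial and the only accepting state. On $\mathtt c_e$, it
pushes ``active'' if its state is $e$, and ``inactive'' otherwise; if $e=0$,
it then moves to $*$. On $\mathtt r_e$, it pops a symbol and moves to state
$e$ if that symbol is ``active''. It changes its state in no other case and
ignores $\#$. Because the threads form a stack, each letter $\mathtt r_e$
pops the symbol that was pushed when its thread was created. The automaton
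therefore follows the active thread, and it accepts if, and only if,
$\theta_m$ holds at the initial world. It remains to substitute the formulae
describing the letters into the formula from Fact~\ref{F:dymond}.
\end{proof}

Next, we reduce a modal forest with few leaves to chains.

\begin{lem}\label{L:leaves}
There is a constant $c$ such that every $\varphi\in\ML[\extdM]$ of size at
most $n$, where $n\ge2$, whose modal forest has at most $k$ leaves has an
equivalent $\ML[\dM]$-formula of size at most $16^k n^c$.
\end{lem}

\begin{proof}
Let $u=\nxt\alpha(v_1,\dots,v_r)$ be a node with $r\ge2$ children. A
\emph{choice} for $u$ consists of a vector $\bar b\in\Bool^r$ and an element
$v\in\{v_1,\dots,v_r,\top,\bot\}$. We first show that, in every structure,
some choice satisfies
\begin{equation}\label{E:choice}
\sem u=\sem{\nxt(\alpha(\bar b)\land v)}.
\end{equation}
If the body of $u$ holds nowhere, take $v=\bot$. Otherwise, let $\bar b(y)$
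be the vector of values of $v_1,\dots,v_r$ at the world $y$. Since the
$\sem{v_j}$ are lower sets, these vectors form a chain in the componentwise
order, and $\bar b(y)>\bar b(x)$ implies that $y$ sees $x$. Take a world $x$
satisfying the body of $u$ for which $\bar b=\bar b(x)$ is least. Among the
children true at $x$, let $v$ have the smallest truth set; if there is none,
let $v=\top$. Then $\sem v=\{y\mid\bar b(y)\ge\bar b\}$.

The body of $u$ and the formula $\alpha(\bar b)\land v$ both hold at $x$.
Both hold only at worlds $y$ with $\bar b(y)\ge\bar b$, and they agree where
$\bar b(y)=\bar b$. So they can differ only at worlds that see $x$, which
proves \eqref{E:choice}.

Let $\kappa$ assign a choice to every node with at least two children. These
nodes have at most $2k$ children in total, and a node with $r\ge2$ children
has $2^r(r+2)\le4^r$ choices. Hence there are at most $16^k$ maps $\kappa$.
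For every node $u$, obtain $u^\kappa$ by carrying out the replacements
\eqref{E:choice} throughout $u$. This formula has size $O(n)$, and its modal
forest is a path. A body $\eta(v)$ with one child is propositionally
equivalent to $(\eta(\top)\land v)\lor(\eta(\bot)\land\lnot v)$. So
Fact~\ref{F:pratt} and Lemma~\ref{L:path} give an equivalent
$\hat u^\kappa\in\ML[\dM]$ of $u^\kappa$ of size $n^{O(1)}$.

Let $U_\kappa$ be the conjunction, over all nodes
$u=\nxt\alpha(v_1,\dots,v_r)$ with $r\ge0$, of the formulae
\[
\all\bigl(\hat u^\kappa\liff
\nxt\alpha(\hat v_1^\kappa,\dots,\hat v_r^\kappa)\bigr).
\]
By induction on the modal forest, $U_\kappa$ holds at the initial world if,
and only if, $\sem{\hat u^\kappa}=\sem u$ for all nodes $u$. By
\eqref{E:choice}, every structure satisfies some $U_\kappa$. Hence $\varphi$
is equivalent to $\bigvee_\kappa(U_\kappa\land\varphi_\kappa)$, where
$\varphi_\kappa$ results from $\varphi$ by replacing each outermost node $u$
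with $\hat u^\kappa$. Finally, write out the displayed bi-implications, and
apply Fact~\ref{F:pratt} to the bodies $\alpha$ and to the outer
propositional part of $\varphi$. Each disjunct then has size $n^{O(1)}$.
\end{proof}

\begin{prop}\label{P:upper}
$\gap_{\SK{\infty,1}}(n)\le n^{O(\log n/\log\log n)}$.
\end{prop}

\begin{proof}
Write $T=\gap_{\SK{\infty,1}}$, with real arguments allowed, so that $T(s)=1$
for $s<1$. Let $n\ge4$ and $k=\lceil\log n\rceil$, and let $\varphi$ have
size at most $s\le n$. Among the nodes of size at most $s/k$, replace the
outermost ones with fresh variables. The leaves of the remaining modal forest
stem from disjoint sub-formulae of size greater than $s/k$, so there are
fewer than $k$ of them. Apply Lemma~\ref{L:leaves}, and substitute
translations of the removed nodes for the fresh variables. This gives
\[
T(s)\le16^kn^c\cdot T(s/k)\le n^{O(1)}\cdot T(s/k).
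\]
Starting from $s=n$, the argument drops below $1$ after
$O(\log n/\log\log n)$ iterations.
\end{proof}

\subsection{The lower bound}\label{SS:lower}

\paragraph{Words}
An \emph{assignment} is a finite set of variables, and a \emph{letter} is a
finite non-empty set of assignments. A word $C_1\cdots C_t$ describes the
structure with worlds $(i,a)$ for $a\in C_i$, where $(i,a)$ satisfies the
variables in $a$ and sees $(i',a')$ whenever $i'\le i$. This structure is
reflexive and transitive and has width one.

The value of a formula $\nxt\alpha$ at $(t,a)$ depends only on
$C_1\cdots C_t$. If it is true, we say that $\nxt\alpha$ \emph{holds after}
this word; nothing holds after the empty word. For a word $\bx$ and a letter
$C$, the formula $\nxt\alpha$ holds after $\bx C$ if, and only if, it holds
after $\bx$ or has a \emph{witness} in $C$. A witness is an assignment that
satisfies the body $\alpha$ when the children take their values after
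$\bx C$.

A finite set $\Phi$ of $\ML[\dM]$-formulae of the form $\nxt\alpha$ is
\emph{closed} if it contains the children of its members. We write
$\bx\sim_\Phi\by$ if the same members of $\Phi$ hold after $\bx$ and after
$\by$. For closed $\Phi$, this implies $\bx\bz\sim_\Phi\by\bz$ for all words
$\bz$.

\paragraph{The formulae}
Fix integers $\ell,k,m,M\ge2$ such that $m$ is even and
\begin{equation}\label{E:param}
m\ge2^{17}\ell^6(k+2)^4,\qquad 2^{k/2}>2M,\qquad 2^k>2M(2M+2+2m).
\end{equation}
Let $\varphi_0=\nxt p$. To define $\varphi_{h+1}$, take copies
$\zeta_1,\dots,\zeta_k$ of $\varphi_h$ over pairwise disjoint sets of
variables, and take new variables $p_1,\dots,p_k,q_1,\dots,q_k,e_0,e_1,f,g$.
For $i\in[k]$ and $s\in[2m]$, set
\begin{align*}
\theta_{i,0}&=\nxt\Bigl(q_i\land\bigwedge_{j\in[k]}(p_j\liff\zeta_j)\Bigr),\\
\theta_{i,s}&=
\begin{cases}
\nxt\bigl((e_1\lor f)\land\theta_{i,s-1}\bigr)&\text{if $s$ is odd,}\\
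\nxt\bigl((e_0\lor f)\land(\theta_{i,s-1}\liff\lnot f)\bigr)
&\text{if $s$ is even,}
\end{cases}\\
\varphi_{h+1}&=\nxt\Bigl(g\land\bigwedge_{i\in[k]}
(p_i\liff\theta_{i,2m})\Bigr).
\end{align*}
Every body in $\varphi_h$ is false under an assignment that contains no
variable of $\varphi_h$. So letters without such variables do not change
which nodes of $\varphi_h$ hold.

The idea is as follows. The variables $p_1,\dots,p_k$ give each assignment a
name in $\Bool^k$, and the values of $\zeta_1,\dots,\zeta_k$ select one name.
This name will occur just $k$ times in a long, otherwise periodic word. The
chains $\theta_{i,s}$ measure the distances from these occurrences to the end
of the periodic part. A single world satisfying $f$ turns the distances into
parities. The parities form a second name, which is looked up in a last
letter. A De~Morgan formula needs large sub-formulae to find the first name.
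With few of them, it can compare the distances with only few thresholds, and
this does not suffice to find the second name.

\begin{lem}\label{L:fool}
Let $h\ge0$, let $\Phi$ be closed with $|\Phi|\le M$ and $|u|_\nxt<\ell^h$
for all $u\in\Phi$, and let $\bx$ be any word. Then there are words $\by_0$
and $\by_1$ over the variables of $\varphi_h$ such that $\varphi_h$ holds
after $\by_1$ but not after $\by_0$, and $\bx\by_0\sim_\Phi\bx\by_1$.
\end{lem}

\begin{proof}
For $h=0$, the set $\Phi$ is empty, and the one-letter words
$\by_0=\{\emptyset\}$ and $\by_1=\{\{p\}\}$ will do.

Assume the lemma for $h$, and let $\Phi$ and $\bx$ be given for $h+1$. Call
$u\in\Phi$ \emph{small} if $|u|_\nxt<\ell^h$, and \emph{large} otherwise. The
small formulae form a closed set $\Phi_0$. For $i=1,\dots,k$, apply the
induction hypothesis to the copy $\zeta_i$, the set $\Phi_0$, and the word
$\bx\by_{1,0}\cdots\by_{i-1,0}$, and call the resulting words $\by_{i,0}$ and
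$\by_{i,1}$. For $c\in\Bool^k$, let $\bz_c=\by_{1,c_1}\cdots\by_{k,c_k}$.
Then $\zeta_i$ has the value $c_i$ after $\bz_c$, and all the words
$\bx\bz_c$ are $\sim_{\Phi_0}$-equivalent.

\medskip\noindent\textbf{Choice of the first name.}
Let $N=2M+2$ and $Z=N+2m$. For $c\in\Bool^k$, let $P_c=\{p_i\mid c_i=1\}$. An
assignment has the \emph{name} $c$ if it meets $\{p_1,\dots,p_k\}$ in $P_c$.
Define the letters
\begin{align*}
A_t&=\bigl\{P_c\cup\{q_i,e_{t\bmod2}\}\bigm| c\in\Bool^k,\ i\in[k]\bigr\}
\quad\text{for }t\in[Z],\\
A_{Z+1}&=\bigl\{\{f\}\bigr\},\qquad
A_{Z+2}=\bigl\{P_c\cup\{g\}\bigm| c\in\Bool^k\bigr\}.
\end{align*}
The value of a small formula after $\bx\bz_cA_1\cdots A_t$ does not depend on
$c$. We call it the \emph{reference value} at time $t$.

Consider a formula $u\in\Phi$ with at most one large child (children being
counted as occurrences), a time $t\in[Z]$, and a truth value for the large
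child if there is one. Give the small children their reference values at time
$t$. If some assignment in $A_t$ then satisfies the body of $u$, \emph{mark}
one such assignment. At most $2MZ<2^k$ assignments are marked. From now on,
$c$ is a fixed name that no marked assignment has.

\medskip\noindent\textbf{The runs.}
For $J=(j_1,\dots,j_k)\in[m]^k$, let $t_i=N+2j_i$. These are even numbers in
the interval $I=\{N+1,\dots,Z\}$. For $t\in[Z]$, obtain $A_t^-$ from $A_t$ by
deleting all assignments with name $c$, and set
\[
A_t^J=A_t^-\cup\bigl\{P_c\cup\{q_i,e_0\}\bigm| i\in[k],\ t_i=t\bigr\}.
\]
For $t\in\{Z+1,Z+2\}$, set $A_t^J=A_t$. Let
$\by_J=\bz_cA_1^J\cdots A_{Z+1}^J$.

Along $\by_J$, the formula $\theta_{i,0}$ becomes true with the letter
$A^J_{t_i}$. As long as $t_i+s\le Z$, the formula $\theta_{i,s}$ becomes true
with $A^J_{t_i+s}$. So after $A_Z^J$, it holds exactly for $s\le2(m-j_i)$. At
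the letter $A_{Z+1}$, each of the remaining $\theta_{i,s}$ copies the value
of $\theta_{i,s-1}$ if $s$ is odd, and negates it if $s$ is even. There are
$j_i$ negations. Define $b(J)\in\Bool^k$ by $b(J)_i=1$ iff $j_i$ is even.
Then, for every letter $C\subseteq A_{Z+2}$,
\begin{equation}\label{E:value}
\varphi_{h+1}\text{ holds after }\by_JC
\iff C\text{ contains the assignment with name }b(J).
\end{equation}

We now follow the formulae of $\Phi$ along the word
$\bx\bz_cA_1^J\cdots A_{Z+2}^J$, which we call \emph{run $J$}. Time $t$
refers to the prefix ending in $A_t^J$, and time $0$ to $\bx\bz_c$. Let
$\tau_J(u)\in\{0,\dots,Z+2,\infty\}$ be the first time at which $u$ holds.

All marked assignments are kept in $A_t^-$. By induction on time and on
formulae, the small formulae therefore have their reference values in every
run, and also along $\bx\bz_cA_1^-\cdots A_Z^-$. In this last word the
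letters $A_t^-$ alternate. Once two consecutive ones make no new member of
$\Phi$ true, no later one does. As $|\Phi|\le M$, no member becomes true at a
time in $\{2M+1,\dots,Z\}$. All runs agree with this word up to time $N$. We
conclude the following.
\begin{itemize}
\item The reference values are constant from time $N-2$ to time $Z$.
\item If $\tau_J(u)\le N$ for some $J$, then $\tau_J(u)$ does not depend on
$J$ and is at most $N-2$. We call such a formula $u$ \emph{early}.
\item Let $u$ have at most one large child, and prescribe the value of that
child. Then $u$ has a witness in $A_t^J$ if, and only if, it has one in
$A_t$. For $t\le Z$, it then also has one in $A_t^-$.
\end{itemize}

\begin{clm}\label{Cl:cause}
If $\tau_J(u)=t\in I$, then $u$ has a large child $v$ with
$\tau_J(v)\in\{t-1,t\}\cap I$, or $u$ has at least two large children and
$t\in\{t_1,\dots,t_k\}$.
\end{clm}

Suppose that both alternatives fail. Since the first one fails, all children
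of $u$ have the same values at the times $t-2$ and $t$. Since the second one
fails, $u$ has a witness in $A_t^-$ at time $t$. This assignment belongs to
$A_{t-2}^J$ and is a witness at time $t-2$, a contradiction. This proves the
claim.

In particular, if $u$ has no large child, then $\tau_J(u)$ lies outside $I$.
By the third item above, it also does not depend on $J$.

\medskip\noindent\textbf{The large nodes of one formula.}
Fix $u\in\Phi$. Let $\wit_u(J)$ be the lexicographically least name of a
witness of $u$ at time $Z+2$ in run $J$; it is undefined if there is no
witness. We will show that $\wit_u(J)$ is rarely equal to $b(J)$.

The large nodes of $u$ form a (possibly empty) tree. It has fewer than $\ell$
leaves because $|u|_\nxt<\ell^{h+1}$. Call a node \emph{branching} if it has
at least two large children. A \emph{key node} is a large child of $u$ or of
a branching node. There are at most $2\ell$ key nodes. From a key node $v$,
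descend to the unique large child for as long as there is exactly one. This
ends in a node $v^\downarrow$, possibly $v$ itself, which is branching or has
no large child.

\begin{clm}\label{Cl:segment}
For each key node $v$, there are a monotone or antitone map $\pi_v$ on
$\{0,\dots,Z+2,\infty\}$ and a number $\delta_v\ge0$ such that the following
holds for all $J$.
\begin{enumerate}
\item[(i)] $\tau_J(v)=\pi_v(\tau_J(v^\downarrow))$.
\item[(ii)] If $\tau_J(v)\in I$, then $\tau_J(v^\downarrow)\in I$. In this
case, $\tau_J(v)-\tau_J(v^\downarrow)$ belongs to $\{\delta_v,\delta_v+1\}$
and is determined by $v$ and the parity of $\tau_J(v^\downarrow)$.
\end{enumerate}
\end{clm}

To see this, let $v'$ be a node with exactly one large child $v''$. For
$a\in\Bool$, let $T_a$ be the set of times in $[Z+2]$ at which $v'$ has a
witness if $v''$ is given the value $a$. These sets do not depend on $J$.
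Either $\tau_J(v')=0$ for all $J$, or, with $\min\emptyset=\infty$,
\[
\tau_J(v')=\min\bigl(\{t\in T_0\mid t<\tau_J(v'')\}\cup
\{t\in T_1\mid t\ge\tau_J(v'')\}\bigr).
\]
The body of $v'$ is monotone or antitone in $v''$, so $T_0\subseteq T_1$ or
$T_1\subseteq T_0$. The right-hand side is accordingly a monotone or an
antitone function of $\tau_J(v'')$. Composing these functions along the path
from $v^\downarrow$ to $v$ gives (i).

If $\tau_J(v')\in I$, then Claim~\ref{Cl:cause} shows that $\tau_J(v'')\in I$
and that $\tau_J(v')$ is the least $t\ge\tau_J(v'')$ in $T_1$. Within $I$,
membership in $T_1$ depends only on parity. So each node of the path either
passes the time on unchanged or rounds it up to a parity that is fixed for
this node. The first rounding adds $0$ or $1$, according to the parity of
$\tau_J(v^\downarrow)$. After it the parity is known, so all later roundings
add fixed amounts. This gives (ii), where we take $\delta_v=0$ if $\tau_J(v)$
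never lies in $I$.

\medskip
Define sets of \emph{offsets} for the key nodes $v$, from the leaves upwards:
\[
D_v^\downarrow=\{0\}\cup\bigcup_{v'\text{ large child of }v^\downarrow}
\bigl(D_{v'}+\{0,1\}\bigr),\qquad
D_v=D_v^\downarrow+\{\delta_v,\delta_v+1\}.
\]
Let $D$ be the union of $\{0\}$ and all these sets. Every member of $D$ has
the form $\delta_{v_1}+\dots+\delta_{v_s}+\varepsilon$, where each $v_j$ with
$j<s$ is a child of $v_{j+1}^\downarrow$ and $0\le\varepsilon\le2s\le4\ell$.
Such a sequence of key nodes is empty or is determined by its first and last
member. Hence
\[
|D|\le(4\ell^2+1)(4\ell+1)\le25\ell^3.
\]
For a key node $v$, the preimages under $\pi_v$ of the five sets
\begin{equation}\label{E:five}
\{0,\dots,N\},\quad I,\quad\{Z+1\},\quad\{Z+2\},\quad\{\infty\}
\end{equation}
are intervals. Let $\Gamma$ consist of $Z$ and the finite right end points of
all these intervals. Then $|\Gamma|\le10\ell+1\le25\ell^3$.

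Let $J,J'\in[m]^k$ have the associated times $t_i$ and $t_i'$. We call $J$
and $J'$ \emph{similar} if, for all $i,j\in[k]$, $o,o'\in D$, and
$\gamma\in\Gamma$,
\begin{equation}\label{E:similar}
t_i+o\le t_j+o'\iff t_i'+o\le t_j'+o'
\qquad\text{and}\qquad
t_i+o\le\gamma\iff t_i'+o\le\gamma.
\end{equation}

\begin{clm}\label{Cl:similar}
If $J$ and $J'$ are similar, then $u$ has the same witnesses at time $Z+2$ in
both runs.
\end{clm}

Say that a node $v$ \emph{matches with offsets in} $O$ if
$\tau_J(v)=\tau_{J'}(v)\notin I$, or if there are $i\in[k]$ and $o\in O$ with
$\tau_J(v)=t_i+o\in I$ and $\tau_{J'}(v)=t_i'+o\in I$. We show by induction
on the key node $v$ that $v^\downarrow$ matches with offsets in
$D_v^\downarrow$, and $v$ with offsets in $D_v$.

For $v^\downarrow$, this is clear if it is early or has no large child.
Otherwise it is branching, and its large children are key nodes. Call the
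following pairs of times \emph{candidates}: $(Z+1,Z+1)$, $(Z+2,Z+2)$, and all
$(t_i+o,t_i'+o)$ with $i\in[k]$, $o\in D_v^\downarrow$, and $t_i+o\le Z$. By
\eqref{E:similar}, the last condition is equivalent to $t_i'+o\le Z$, and the
candidates are ordered in the same way by their first and by their second
components. By Claim~\ref{Cl:cause} and the induction hypothesis,
$\tau_J(v^\downarrow)$ is $\infty$ or the first component of a candidate.
Likewise, $\tau_{J'}(v^\downarrow)$ is $\infty$ or a second component.

Let $(t,t')$ be a candidate. Then $A_t^J=A_{t'}^{J'}$, because $t$ and $t'$
have the same parity and $t=t_j$ is equivalent to $t'=t_j'$. Moreover, every
child of $v^\downarrow$ has the same value at time $t$ in run $J$ as at time
$t'$ in run $J'$. For small children, this holds because the reference values
are constant on $I$. For large children, it follows from the induction
hypothesis and \eqref{E:similar}. Hence the same candidates provide a witness
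of $v^\downarrow$ in both runs. The first of them is
$(\tau_J(v^\downarrow),\tau_{J'}(v^\downarrow))$; if there is none, both
times are $\infty$. So $v^\downarrow$ matches.

Now consider $v$. If $\tau_J(v^\downarrow)=\tau_{J'}(v^\downarrow)\notin I$,
then $\tau_J(v)=\tau_{J'}(v)\notin I$ by Claim~\ref{Cl:segment}. Otherwise
the two times of $v^\downarrow$ are $t_i+o$ and $t_i'+o$ with
$o\in D_v^\downarrow$. By \eqref{E:similar}, $\pi_v$ maps them to the same
one of the sets \eqref{E:five}. If this is the first set, then $v$ is early.
If it is one of the last three, then the two times of $v$ are equal and lie
outside $I$. If it is $I$, then Claim~\ref{Cl:segment}(ii) shows that $\pi_v$
adds the same member of $\{\delta_v,\delta_v+1\}$ to both times, since they
have the same parity. In each case, $v$ matches.

A matching node has the same value at time $Z+2$ in both runs. The large
children of $u$ are key nodes, and its small children have their reference
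values. The claim follows.

\begin{clm}\label{Cl:count}
The fraction of $J\in[m]^k$ with $\wit_u(J)=b(J)$ is at most
$2\cdot2^{-k/2}$.
\end{clm}

Partition $[m]^k$ into the \emph{cubes} $\prod_{i}\{2a_i-1,2a_i\}$ with
$a\in[m/2]^k$. Within such a cube, $t_i$ is $s_i$ or $s_i-2$, where
$s_i=N+4a_i$. With the cube we associate a graph on $\{0,\dots,k\}$. Distinct
$i,j\in[k]$ are adjacent if $|s_i+o-s_j-o'|\le2$ for some $o,o'\in D$. A
vertex $i\in[k]$ is adjacent to $0$ if $|s_i+o-\gamma|\le2$ for some $o\in D$
and $\gamma\in\Gamma$.

If $i\in[k]$ is isolated, then every comparison in \eqref{E:similar} that
involves $t_i$ is constant on the cube. So two members of the cube that
differ only in isolated coordinates are similar. By Claim~\ref{Cl:similar}
they agree in $\wit_u$, whereas $b$ is injective on the cube. If at least
$k/2$ coordinates are isolated, then $\wit_u(J)=b(J)$ therefore holds for a
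fraction of at most $2^{-k/2}$ of the cube.

For every other cube, the graph has a spanning forest with at least $k/4$
edges. Root its trees so that $0$ is a root. There are at most $(k+2)^k$ such
rooted forests, since each is determined by its parent function. Fix one of
them. If $i\in[k]$ is not a root, then, given the coordinate of its parent
(if the parent is not $0$), at most $5(25\ell^3)^2\le2^{12}\ell^6$ of the
$m/2$ values of $a_i$ produce the required edge. By \eqref{E:param}, these
cubes thus form a fraction of at most
\[
(k+2)^k\Bigl(\frac{2^{13}\ell^6}{m}\Bigr)^{k/4}\le2^{-k}
\]
of all cubes. This proves the claim.

\medskip\noindent\textbf{Choice of the second name.}
We have $|\Phi|\cdot2\cdot2^{-k/2}<1$ by \eqref{E:param}. So
Claim~\ref{Cl:count} yields a tuple $J$ such that $\wit_u(J)=b(J)$ holds for
no $u\in\Phi$. Set
\[
\by_1=\by_JA_{Z+2}\qquad\text{and}\qquad
\by_0=\by_J\bigl(A_{Z+2}\setminus\{P_{b(J)}\cup\{g\}\}\bigr).
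\]
By \eqref{E:value}, $\varphi_{h+1}$ holds after $\by_1$ but not after
$\by_0$. Let $u\in\Phi$, and suppose that its children have the same values
after $\bx\by_0$ and after $\bx\by_1$. If $u$ has a witness in $A_{Z+2}$,
then the one with the least name has not been deleted. So $u$, too, has the
same value after both words. By induction, $\bx\by_0\sim_\Phi\bx\by_1$.
\end{proof}

\begin{prop}\label{P:lower}
For every sufficiently large $n$, there is $\varphi\in\ML[\extdM]$ of size at
most $n$ such that every $\psi\in\ML[\dM]$ that is equivalent to $\varphi$
over the structures described by words satisfies
$|\psi|_\nxt\ge n^{\Omega(\log n/\log\log n)}$.
\end{prop}

\begin{proof}
Let $\lambda=\lfloor(\log n)/16\rfloor$, and set
\[
\ell=2^\lambda,\quad h=\lfloor\lambda/\log\lambda\rfloor,\quad
M=\ell^h,\quad k=4\lambda^2,\quad m=\ell^7.
\]
Since $M\le2^{\lambda^2}$, the conditions \eqref{E:param} hold for large $n$.
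We have $|\varphi_{j+1}|\le k^2|\varphi_j|+O(k(k+m))$ for all $j$, and
$k^{2h}\le2^{8\lambda}$. For large $n$, this gives
\[
|\varphi_h|=O\bigl(k^{2h}\cdot k(k+m)\bigr)\le2^{16\lambda}\le n.
\]

Let $\psi\in\ML[\dM]$ with $|\psi|_\nxt<\ell^h$. Apply Lemma~\ref{L:fool} to
the empty word and to the set of sub-formulae $\nxt\alpha$ of $\psi$. Append
the letter $\{\emptyset\}$ to both $\by_0$ and $\by_1$, and make its world
the initial one. Then $\psi$ has the same value in the two structures, and
$\varphi_h$ does not. Hence every De~Morgan equivalent of $\varphi_h$ has at
least $\ell^h=2^{\lambda\lfloor\lambda/\log\lambda\rfloor}
=n^{\Omega(\log n/\log\log n)}$ modal operators.
\end{proof}

\section{Width two gives an exponential gap}\label{S:two}

Consider the following formulae of size $O(i+1)$:
\[
\chi_0=p,\qquad
\chi_i=\nxt\Bigl((p_i\lor q_i)\land
\bigl(p_i\liff\nxt(q_{i-1}\land\chi_{i-1})\bigr)\Bigr).
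\]

\begin{prop}\label{P:two}
Let $n\ge1$. If $\psi\in\ML[\dM]$ is equivalent to $\chi_{2n}$ over the finite
partial orders of width at most two, then $|\psi|_\nxt\ge(4/3)^n$.
\end{prop}

\paragraph{The structures}
For a sequence $s\in\{\mathtt a,\mathtt b\}^{2n}$, we build a reflexive
structure in stages. Stage $0$ consists of worlds $y_0$ and $\bar y_0$, where
$y_0$ sees $\bar y_0$. Stage $i\ge1$ consists of worlds $x_i$, $\bar x_i$,
$y_i$, and $\bar y_i$. They are distinct, except that $x_i=\bar x_i$ if
$s_i=\mathtt b$. Apart from loops, the edges leaving stage $i$ are as
follows.
\begin{itemize}
\item The world $y_i$ sees $x_i$, and $\bar y_i$ sees $\bar x_i$.
\item Every world of stage $i$ sees all worlds of earlier stages other than
$y_{i-1}$.
\item The world $\bar y_i$ sees $y_{i-1}$. If $s_i=\mathtt a$, then so do
$x_i$ and $y_i$.
\end{itemize}
No world of stage at most $i-1$ other than $y_{i-1}$ sees $y_{i-1}$. It
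follows that the relation is a partial order.

The stages up to $i$ are covered by two chains that start in $y_i$ and
$\bar y_i$. Indeed, for $s_i=\mathtt a$ the previous chains are extended by
$y_i,x_i,y_{i-1}$ and $\bar y_i,\bar x_i,\bar y_{i-1}$. For $s_i=\mathtt b$,
they are extended by $y_i,x_i,\bar y_{i-1}$ and $\bar y_i,y_{i-1}$. So the
width is at most two, and every world of stage at most $i$ is seen by $y_i$
or by $\bar y_i$.

Let $p$ hold exactly at $y_0$, let $p_i$ hold exactly at $x_i$ and
$\bar x_i$, and let $q_i$ hold exactly at $y_i$ and $\bar y_i$. Then $\chi_i$
is true at $y_i$ and false at $\bar y_i$. For by induction,
$\nxt(q_{i-1}\land\chi_{i-1})$ holds at the worlds that see $y_{i-1}$. So the
body of $\chi_i$ holds just at $x_i$ if $s_i=\mathtt a$, and just at $y_i$ if
$s_i=\mathtt b$.

\paragraph{Tokens}
Fix $\psi\in\ML[\dM]$ and $s_1,\dots,s_i$. This determines the values of all
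nodes of $\psi$ up to stage $i$. A node is \emph{exposed} at stage $i$ if all
its proper ancestors are false at both $y_i$ and $\bar y_i$. A \emph{token}
of stage $i$ is an exposed node that has different values at $y_i$ and
$\bar y_i$. No token of a stage is a proper ancestor of another token of that
stage. We say that a node \emph{contains} itself and its descendants.

A node is \emph{uniform} after stage $i$ if its value at a world of a later
stage depends only on the variables true at that world, and not on
$s_{i+1},s_{i+2},\dots$. We note three sufficient conditions.
\begin{enumerate}
\item[(U1)] A node that is true at $\bar y_i$ is uniform, because all later
worlds see $\bar y_i$.
\item[(U2)] A node that is false at $y_i$ and $\bar y_i$ is uniform if all
its children are. Its body is false up to stage $i$. At later worlds, the
value of its body depends only on the assignment. Finally, the assignment of
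a later world determines which assignments it sees in the stages after $i$.
\item[(U3)] An exposed node that contains no token of stage $i$ is uniform.
It has equal values at $y_i$ and $\bar y_i$. If both are true, (U1) applies.
Otherwise its children are exposed, and (U2) applies by induction.
\end{enumerate}

\begin{lem}\label{L:heir}
Every token $u$ of stage $i+1$ contains a token of stage $i$. If it contains
only one, then this token is true at $y_i$ and false at $\bar y_i$.
\end{lem}

\begin{proof}
Since $\bar y_{i+1}$ sees $y_i$ and $\bar y_i$, the node $u$ is exposed at
stage $i$. It is not uniform after stage $i$, so it contains a token $v$ of
that stage by (U3). Suppose that $v$ is the only one and is true at
$\bar y_i$. Then $v$ is uniform by (U1). Every other node on the path from
$v$ to $u$ is false at $y_i$ and $\bar y_i$, and its children off the path
are uniform by (U3). So $u$ is uniform by (U2), a contradiction.
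\end{proof}

The \emph{private path} of a token $v$ of stage $i$ consists of the nodes
that contain $v$ and no other token of stage $i$. A value of $s_{i+1}$
\emph{defeats} $v$ if, for this value, no node on the private path is true at
$y_{i+1}$ and false at $\bar y_{i+1}$.

\begin{lem}\label{L:defeat}
Every token of a stage $i<2n$ is defeated by $\mathtt a$ or by $\mathtt b$.
\end{lem}

\begin{proof}
Let $v_0,v_1,\dots,v_r$ be the private path, starting with the token $v_0$.
Let $\mu_j^{\mathtt a},\mu_j^{\mathtt b}\in\Bool^2$ be the pairs of values of
$v_j$ at $(x_{i+1},y_{i+1})$ for the two choices of $s_{i+1}$. Let
$\bar\mu_j$ be the pair of its values at $(\bar x_{i+1},\bar y_{i+1})$, which
does not depend on this choice.

The node $v_0$ is true at every world that sees both $y_i$ and $\bar y_i$. So
$\mu_0^{\mathtt a}=(1,1)$, and the second component of $\bar\mu_0$ is $1$.
The first components of $\mu_0^{\mathtt b}$ and $\bar\mu_0$ are equal. Hence,
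componentwise,
\[
\mu_0^{\mathtt b}\le\bar\mu_0\le\mu_0^{\mathtt a}.
\]

For $j\ge1$, the body of $v_j$ is false up to stage $i$, and the children of
$v_j$ other than $v_{j-1}$ are uniform by (U3). Let $\beta(z)$ and
$\beta'(z)$ be the values of this body at a world satisfying $p_{i+1}$ and
$q_{i+1}$, respectively, when $v_{j-1}$ has the value $z$. Then the map
\[
(z,z')\mapsto\bigl(\beta(z),\ \beta(z)\lor\beta'(z')\bigr)
\]
sends each of the three pairs for $v_{j-1}$ to the corresponding pair for
$v_j$. The functions $\beta$ and $\beta'$ are both monotone or both antitone.
By composition, for every $j$,
\[
\mu_j^{\mathtt b}\le\bar\mu_j\quad\text{or}\quad
\mu_j^{\mathtt a}\le\bar\mu_j.
\]

If all $v_j$ are true at $\bar y_{i+1}$, both choices defeat $v_0$. Otherwise
let $v_j$ be the first one that is false there. Then $\bar\mu_j=(0,0)$, so
$\mu_j^\sigma=\bar\mu_j$ for some $\sigma\in\{\mathtt a,\mathtt b\}$. This
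equality persists for all larger indices. Hence $\sigma$ defeats $v_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:two}]
We choose $s$ two entries at a time. Suppose that $i$ is even and that stage
$i$ has $K$ tokens. By Lemma~\ref{L:defeat}, we can choose $s_{i+1}$ so that
it defeats at least $K/2$ of them. Choose $s_{i+2}$ arbitrarily. Give the
defeated tokens weight $1/2$ and the others weight $1$. The total weight is
at most $3K/4$.

Let $u$ be a token of stage $i+2$. By Lemma~\ref{L:heir}, it contains a token
$v$ of stage $i$. Suppose that it contains no other. Then every token of
stage $i+1$ contained in $u$ contains $v$. So there is exactly one such
token, and it lies on the private path of $v$. By Lemma~\ref{L:heir}, it is
true at $y_{i+1}$ and false at $\bar y_{i+1}$. Hence $v$ is not defeated.

Thus every token of stage $i+2$ contains tokens of stage $i$ of total weight
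at least $1$. Different tokens of stage $i+2$ contain disjoint sets of nodes,
so there are at most $3K/4$ of them. It follows that stage $2n$ has at most
$(3/4)^n|\psi|_\nxt$ tokens.

On the other hand, $\psi$ distinguishes $y_{2n}$ from $\bar y_{2n}$, and
these worlds satisfy the same variables. So some outermost node of $\psi$
distinguishes them, and this node is a token. Hence
$(3/4)^n|\psi|_\nxt\ge1$.
\end{proof}

\section{Proof of the main theorem}\label{S:proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
By Fact~\ref{F:bks}(a), there are polynomial translations in both directions
between $\ML[F]$ and $\ML[\extdM]$, and between $\ML[G]$ and $\ML[\dM]$.
Hence there is a constant $c$, depending only on $F$ and $G$, such that for
all large $n$,
\[
\gap^{F,G}_\cS(n)\le\gap_\cS(n^c)^c
\quad\text{and}\quad
\gap_\cS(n)\le\gap^{F,G}_\cS(n^c)^c.
\]
The first case now follows from Proposition~\ref{P:depth}, since
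$\cS\subseteq\SK{d,\infty}$. The second follows from
Propositions~\ref{P:upper} and~\ref{P:lower}, since
$\SR{\infty,1}\subseteq\cS\subseteq\SK{\infty,1}$ and the gap is
non-decreasing in $n$.

In the third case, replacing each function of $F$ with a fixed formula over
$G$ gives the upper bound $2^{O(n)}$. For the lower bound, note that $\chi_i$
contains $\chi_{i-1}$ once. On the way to this occurrence there are only
operators $\nxt$, $\land$, and $\liff$, and their other arguments have
bounded size. Use Fact~\ref{F:bks}(b), and replace $\top$ and $\bot$ with
fixed formulae over $F$. This gives an equivalent of $\chi_{2n}$ in $\ML[F]$
of size $O(n)$. Any equivalent over $\cS$ in $\ML[G]$ translates to
$\ML[\dM]$ with polynomial increase, so it has size $2^{\Omega(n)}$ by
Proposition~\ref{P:two}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:skeleton}]
By Fact~\ref{F:bks}(a), every finite complete basis is in the succinctness
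class of $\dM$ or of $\extdM$. If the lengths of chains in $\mathcal P$ are
bounded, these classes coincide by Proposition~\ref{P:depth}.

Otherwise, let $C_1\cdots C_t$ be a word as in Section~\ref{SS:lower}. Some
member of $\mathcal P$ has an element of depth exactly $t$. Replace every
element of depth $i\le t$ with a cluster that is a copy of $C_i$, and all
other elements with arbitrary clusters. An element of depth $i$ sees elements
of every smaller depth, and no other element of depth at least $i$. So each
world in a copy of $C_i$ is bisimilar to the corresponding world of the
structure described by the word. Consequently, formulae that are equivalent
over $\cS$ are equivalent over all structures described by words, and
Proposition~\ref{P:lower} separates the two classes.
\end{proof}

\section{Conclusion}

For classes of transitive structures given by bounds on depth and width, the
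depth decides whether the Boolean basis matters, and the width decides how
much. Bounded depth gives one succinctness class. Unbounded depth gives two,
with a gap of $n^{\Theta(\log n/\log\log n)}$ at width one and an exponential
gap at every larger width. So two distinct succinctness classes need not be
exponentially far apart, even for a logic as familiar as $\mathrm{S4.3}$.

The lower bound for width one uses large clusters and an unbounded number of
variables. It does not apply to finite linear orders, that is, to the logics
$\mathrm{Grz.3}$ and $\mathrm{GL.3}$. The upper bound of
Proposition~\ref{P:upper} does hold for them, and we leave open whether it
can be improved to a polynomial one. We also do not know whether the exponent
in Proposition~\ref{P:depth} has to grow with the depth.

\end{document}
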